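# A short proof of the worst case attack against binary traitor tracing codes with a disclosed time-sharing sequence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Furon and Pérez-Freire determined the collusion attack that minimizes the rate of the simple decoder for a binary probabilistic traitor tracing code, when $c\ge3$ colluders know the bias $p$ of every position. Attacks are memoryless, symmetric in the colluders, and subject to the marking assumption. This article gives a simpler proof of their whole result. For $p\le1/2$, one linear identity shows that every attack is matched or beaten by an attack of the form $(0,t,0,\ldots,0,1)$. This removes the need for optimality conditions in several variables. The proof also covers a step for three colluders that the original leaves as an observation. Short proofs are included for two colluders and for the joint decoder in the same model.

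## I. Introduction

A distributor who wants to find the origin of a leak can hide a different binary codeword in the copy given to each customer. The difficulty of traitor tracing is that $c$ customers may pool their copies and release a mixture. Boneh and Shaw [1] modeled this by the marking assumption: wherever all the colluders hold the same symbol, the forgery carries it too.

In the code of Tardos [2], the symbols at each position are drawn with a secret random bias $p$. Moulin [3] expressed the rates achievable by such codes as mutual informations. He treated a simple decoder, which tests one user at a time, and a joint decoder, which tests groups. Furon and Pérez-Freire [4] then sought the attacks minimizing these rates for four classes of colluders. The strongest class, Class-D, knows the biases.

We take as the main theorem of [4] its solution of the Class-D problem for the simple decoder, namely Proposition 9 together with Lemmas 1 and 2. For $c\ge3$ and $0<p<1$, it says that the rate can be canceled exactly when $p\in[\eta_c,1-\eta_c]$, where $\eta_c$ is a polynomial root close to $1/c$. Below $\eta_c$, the worst attack is $(0,t,0,\ldots,0,1)$, with $t=1$ as soon as $p\ge1/c$. Above $1-\eta_c$, it is the mirror image.

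The proof in [4, App. B] writes the optimality conditions in $c-1$ variables and deduces that the optimum is a threshold rule. The threshold depends on the unknown optimum. It is located by three successive bounds, with an auxiliary monotonicity lemma and a numerical estimate. For $c=3$, a separate limit computation gives $t=1$ near $p=1/2$, and the extension down to $p=1/3$ is reported without proof.

Our goal is to avoid that analysis. Take any attack with $p\le1/2$, and turn each output '1' into '0' with some fixed probability. This cannot help the decoder, but it breaks the marking assumption. We show that, for a suitable probability, the simple decoder sees the same channel as under a legal attack $(0,t,0,\ldots,0,1)$. Only a problem in one variable remains.

The relation to earlier work is as follows.

- For the simple decoder, we know of no proof other than that of [4]. We keep from it the intermediate value argument for canceling the rate, and the idea of comparing chords of the derivative of the entropy, used there for $c\ge4$. Comparing channels by degradation is classical [5]. The new steps are the reduction in Lemma 1 and a chord comparison valid for all $c\ge3$. No result of [4] is assumed.
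- For the joint decoder, the statements are again those of [4], and the value $1/(c2^{c-1})$ also appears in Huang and Moulin [6]. They are included to complete the treatment of Class-D, and the main proof does not use them.
- Amiri and Tardos [7], Huang and Moulin [6], [8], and Laarhoven [9] study capacities when the attack is fixed or cannot depend on the realized biases. Classes A, B and C of [4] belong to that setting, which is not revisited here.

Sec. II sets up the model. Sec. III treats the joint decoder, and Sec. IV the simple decoder. The main result is Prop. 4.

## II. Model

### A. Notation

Logarithms are in base 2. We write $h(x)=-x\log x-(1-x)\log(1-x)$ and

$$\ell(x)=-h'(x)=\log\frac{x}{1-x}.$$

The relative entropy between Bernoulli laws with parameters $x$ and $y$ is $d(x\|y)$. It is nonnegative and vanishes only for $x=y$. Throughout, $q=1-p$.

### B. Binary probabilistic code with time-sharing

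At each position, a bias $P$ is drawn from a time-sharing distribution. Given $P=p$, the users receive independent symbols, equal to '1' with probability $p$. We study one position and condition all probabilities on $P=p$. Positions with $p\in\{0,1\}$ carry no information, so we assume $0<p<1$.

### C. Collusion process

The number $\Sigma$ of symbols '1' held by the $c\ge2$ colluders has law

$$w_\sigma=\Pr[\Sigma=\sigma]=\binom c\sigma p^\sigma q^{c-\sigma}.$$

As in [4], attacks are memoryless and invariant under permutations of the colluders. The forged symbol $Y$ is thus governed by $\theta_\sigma=\Pr[Y=1\mid\Sigma=\sigma]$. Under the marking assumption, the set of attacks is

$$\mathcal P(c)=\{\boldsymbol\theta\in[0,1]^{c+1}:\theta_0=0,\ \theta_c=1\}.$$

Class-D colluders choose an element of $\mathcal P(c)$ separately for each $p$. We put $\mu=\Pr[Y=1]=\sum_\sigma\theta_\sigma w_\sigma$, which lies in $(0,1)$.

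### D. Decoding families

*1) Joint decoder.* The rate at bias $p$ is $I(Y;\Sigma)/c$, where

$$I(Y;\Sigma)=\sum_{\sigma=0}^c w_\sigma\, d(\theta_\sigma\|\mu).\tag{1}$$

*2) Simple decoder.* Let $X$ be the symbol of one colluder. Since $\Pr[X=1\mid\Sigma=\sigma]=\sigma/c$, Bayes' rule gives

$$\mathbf v_\sigma\triangleq\big(\Pr[\Sigma=\sigma\mid X=1],\ \Pr[\Sigma=\sigma\mid X=0]\big)=w_\sigma\left(\frac{\sigma}{cp},\ \frac{c-\sigma}{cq}\right).\tag{2}$$

The channel from $X$ to $Y$ is described by $a=\Pr[Y=1\mid X=1]$ and $b=\Pr[Y=1\mid X=0]$. These satisfy

$$(a,b)=\sum_{\sigma=1}^c\theta_\sigma\mathbf v_\sigma,\qquad \mu=pa+qb.\tag{3}$$

The rate at bias $p$ is

$$I_p(\boldsymbol\theta)\triangleq I(Y;X)=F(a,b),\qquad F(a,b)\triangleq h(pa+qb)-p\,h(a)-q\,h(b).$$

We use two textbook properties of mutual information [10, Ch. 2]. First, $F\ge0$, with equality exactly when $a=b$. Second, $F$ is convex on $[0,1]^2$, because mutual information is convex in the channel for a fixed input law.

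Exchanging the names of the two symbols gives

$$I_{1-p}(\bar{\boldsymbol\theta})=I_p(\boldsymbol\theta),\qquad\text{where }\bar\theta_\sigma=1-\theta_{c-\sigma}.\tag{4}$$

*3) Achievable rate under Class-D attack.* A *worst attack* minimizes the rate at bias $p$ over $\mathcal P(c)$. The minima are denoted by $r^D_{\rm joint}(c,p)$ and $r^D_{\rm simple}(c,p)$. Their expectations over $P$ are the achievable rates $R^D_{\rm joint}(c)$ and $R^D_{\rm simple}(c)$.

## III. The joint decoder

Put $Z=p^c+q^c$ and $\theta^*=p^c/Z$.

**Proposition 1** ([4, Prop. 5]). *For $c\ge2$, the unique worst attack against the joint decoder is $(0,\theta^*,\ldots,\theta^*,1)$, and $r^D_{\rm joint}(c,p)=Z\,h(\theta^*)/c$.*

*Proof:* See Appendix A-A. ∎

**Proposition 2** ([4, Prop. 6]). *For $c\ge2$, the maximum of $R^D_{\rm joint}(c)$ over time-sharing distributions is $1/(c2^{c-1})$. It is attained only by the point mass at $1/2$.*

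*Proof:* See Appendix A-B. ∎

## IV. The simple decoder

### A. A one-parameter family of attacks

For $t\in[0,1]$, let $\mathbf u(t)=(0,t,0,\ldots,0,1)$, meaning $(0,t,1)$ when $c=2$. Its channel is $(a_t,b_t)=t\mathbf v_1+\mathbf v_c$, so

$$a_t=tq^{c-1}+p^{c-1},\qquad b_t=t(c-1)pq^{c-2},\qquad \mu_t=tcpq^{c-1}+p^c.\tag{5}$$

Its rate is

$$\varphi_p(t)=h(\mu_t)-p\,h(a_t)-q\,h(b_t),\tag{6}$$

and for $0<t<1$,

$$\varphi_p'(t)=pq^{c-1}\Big[\ell(a_t)-\ell(\mu_t)-(c-1)\big(\ell(\mu_t)-\ell(b_t)\big)\Big].\tag{7}$$

The function $\varphi_p$ is continuous and convex on $[0,1]$, and analytic on $(0,1)$. It is not constant, since $\varphi_p'(t)\to-\infty$ as $t\to0$. It is therefore constant on no subinterval, and has a unique minimizer

$$t^*(p)=\arg\min_{0\le t\le1}\varphi_p(t).\tag{8}$$

This is the line search of [4, Prop. 9], whose functions $g_1,g_2,g_3$ are $\mu_t,a_t,b_t$.

### B. 2 colluders

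**Proposition 3** ([4, Prop. 8]). *For $c=2$, the unique worst attack against the simple decoder has $\theta_1=p^2/(p^2+q^2)$.*

*Proof:* Every attack is some $\mathbf u(t)$. At $t=p^2/(p^2+q^2)$, (5) gives

$$\frac{a_t}{1-a_t}=\frac{p(1-pq)}{q^3},\qquad \frac{b_t}{1-b_t}=\frac{p^3}{q(1-pq)},\qquad \frac{\mu_t}{1-\mu_t}=\frac{p^2}{q^2}.$$

Hence $\ell(a_t)+\ell(b_t)=2\ell(\mu_t)$, and (7) vanishes. By convexity, this $t$ is $t^*(p)$. ∎

### C. More colluders

From now on $c\ge3$. The first lemma reduces the problem to the family $\mathbf u(t)$.

**Lemma 1.** *Let $p\le1/2$, and let $\boldsymbol\theta\in\mathcal P(c)$ lie outside the family $\mathbf u(\cdot)$. Then its channel is $(a,b)=B\,(a_t,b_t)$ for some $B>1$ and $t\in[0,1)$, and*

$$I_p(\boldsymbol\theta)\ge B\,\varphi_p(t).$$

*Proof:* See Appendix B-A. ∎

Within the family, the rate vanishes exactly when $a_t=b_t$. By (5),

$$a_t-b_t=(1-t)\,p^{c-1}+t\,J(p),\qquad J(p)\triangleq(1-p)^{c-2}(1-cp)+p^{c-1}.\tag{9}$$

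**Lemma 2.** *The polynomial $J$ has exactly one root $\eta_c$ in $(0,1/2]$. It is positive on $(0,\eta_c)$ and nonpositive on $[\eta_c,1/2]$. Moreover, $\eta_c$ is its only root in $[1/c,2/c]$, and*

$$\frac1c<\eta_c\le\frac1{c-1},\qquad \eta_c=\frac1c+O(c^{-c}).$$

*Proof:* See Appendix B-B. ∎

**Lemma 3.** *If $1/c\le p\le\eta_c$, then $\varphi_p$ is strictly decreasing on $[0,1]$.*

*Proof:* See Appendix B-C. ∎

**Proposition 4** (main result; [4, Lemmas 1 and 2, Prop. 9]). *Let $c\ge3$ and $0<p<1$, and let $\eta_c$ be as in Lemma 2. Then $r^D_{\rm simple}(c,p)=0$ if and only if $p\in[\eta_c,1-\eta_c]$. The worst attacks against the simple decoder are as follows.*

1. *If $\eta_c\le p\le1-\eta_c$, they are exactly the $\boldsymbol\theta\in\mathcal P(c)$ on the hyperplane*
$$\sum_{\sigma=0}^c\theta_\sigma\big(\Pr[\Sigma=\sigma\mid X=1]-\Pr[\Sigma=\sigma\mid X=0]\big)=0.$$
2. *If $p\le\eta_c$, the unique worst attack is $(0,t^*(p),0,\ldots,0,1)$, with $t^*$ given by (8). Its entry $\theta_1$ equals $1$ for $p\in[1/c,\eta_c]$.*
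3. *If $p\ge1-\eta_c$, the unique worst attack is $(0,1,\ldots,1,1-t^*(1-p),1)$. Its entry $\theta_{c-1}$ equals $0$ for $p\in[1-\eta_c,1-1/c]$.*

The last endpoint, $1-1/c$, is misprinted as $1/c$ in [4, Lemma 2].

*Proof:* By (4), it suffices to treat $p\le1/2$. In particular, item 3 follows from item 2.

Let $\eta_c\le p\le1/2$. The gap (9) is positive at $t=0$ and nonpositive at $t=1$, so it vanishes for some $t$. The minimum rate is thus $0$. The worst attacks are those with $a=b$, which is the equation in item 1.

Let $p\le\eta_c$. The gap (9) is now positive for every $t<1$, and hence so is $\varphi_p(t)$. For any attack outside the family, Lemma 1 gives a $t<1$ with

$$I_p(\boldsymbol\theta)\ge B\,\varphi_p(t)>\varphi_p(t)=I_p(\mathbf u(t)).$$

The unique worst attack is therefore $\mathbf u(t^*(p))$, and Lemma 3 gives $t^*(p)=1$ when $p\ge1/c$. Finally, if $p<\eta_c$, the gap is also positive at $t=1$, so the minimum rate is positive. ∎

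The numerical results of [4] suggested that $R^D_{\rm simple}(c)$ decays exponentially. The decay is in fact faster. For $p\le\eta_c$, convexity and $F(0,0)=0$ give

$$r^D_{\rm simple}(c,p)\le\varphi_p(0)=F(p^{c-1},0)\le p^{c-1}F(1,0)=p^{c-1}h(p)\le(c-1)^{1-c}.$$

By (4) and Prop. 4, the bound $(c-1)^{1-c}$ holds at every $p$. Thus $R^D_{\rm simple}(c)\le(c-1)^{1-c}$ for all $c\ge3$ and every time-sharing distribution.

## V. Conclusion

When the bias is disclosed, the shape of the worst attack against the simple decoder has a geometric explanation. For $p\le1/2$, the segment joining the origin to any attainable channel $(a,b)$ contains the channel of some attack $\mathbf u(t)$. Moving toward the origin cannot increase the rate. This step uses only that the rate is convex, nonnegative, and zero at the origin. The explicit form of the entropy is needed only to locate the best $t$.

## Appendix A. Proofs for the joint decoder

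### A. Proof of Prop. 1

The terms $\sigma=0$ and $\sigma=c$ of (1) add up to

$$-q^c\log(1-\mu)-p^c\log\mu=Z\,h(\theta^*)+Z\,d(\theta^*\|\mu).$$

Therefore

$$I(Y;\Sigma)=Z\,h(\theta^*)+Z\,d(\theta^*\|\mu)+\sum_{\sigma=1}^{c-1}w_\sigma\,d(\theta_\sigma\|\mu)\ \ge\ Z\,h(\theta^*).$$

Equality holds exactly when $\theta_1=\cdots=\theta_{c-1}=\mu=\theta^*$. The stated attack meets this condition, since it has $\mu=(1-Z)\theta^*+p^c=\theta^*$. ∎

### B. Proof of Prop. 2

We use the known inequality $h(x)\le2\sqrt{x(1-x)}$ (see [11]). To check it, assume by symmetry that $0<x\le1/2$, and write $x=1/(1+e^{2\tau})$ with $\tau\ge0$. Put $z=2\sqrt{x(1-x)}=1/\cosh\tau$. Then $dh/dz=\tau/(\ln2\cdot\sinh\tau)$, which increases with $z$. So $h$ is a convex function of $z\in[0,1]$ with end values $0$ and $1$, and $h\le z$.

By Prop. 1,

$$c\,r^D_{\rm joint}(c,p)=Z\,h(\theta^*)\le2(pq)^{c/2}\le2^{1-c}.$$

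Both inequalities are equalities at $p=1/2$, and the second is strict elsewhere. Taking the expectation over $P$ finishes the proof. ∎

## Appendix B. Proofs for the simple decoder

### A. Proof of Lemma 1

By (2), $\mathbf v_\sigma/w_\sigma$ is an affine function of $\sigma$. Interpolating between $1$ and $c$ gives, for $2\le\sigma\le c-1$,

$$\mathbf v_\sigma=\alpha_\sigma\mathbf v_1+\beta_\sigma\mathbf v_c,\qquad \alpha_\sigma=\frac{c-\sigma}{c-1}\cdot\frac{w_\sigma}{w_1},\qquad \beta_\sigma=\frac{\sigma-1}{c-1}\cdot\frac{w_\sigma}{w_c}.$$

Since $p\le q$, we have $w_1=cpq^{c-1}\ge c\,w_c$. Thus $(c-\sigma)/w_1<1/w_c\le(\sigma-1)/w_c$, and so $0<\alpha_\sigma<\beta_\sigma$.

Substituting in (3) gives $(a,b)=A\mathbf v_1+B\mathbf v_c$, with

$$A=\theta_1+\sum_{\sigma=2}^{c-1}\theta_\sigma\alpha_\sigma,\qquad B=1+\sum_{\sigma=2}^{c-1}\theta_\sigma\beta_\sigma.$$

By hypothesis, some $\theta_\sigma$ in these sums is positive. Hence $B>1$ and $0\le A<B$. With $t=A/B$, we obtain $(a,b)=B\,(a_t,b_t)$. Since $F$ is convex and $F(0,0)=0$,

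$$\varphi_p(t)=F\!\left(\frac aB,\frac bB\right)\le\frac1B\,F(a,b)=\frac1B\,I_p(\boldsymbol\theta).\qquad∎$$

### B. Proof of Lemma 2

The ratio $\rho=p/q$ increases from $0$ to $1$ as $p$ goes from $0$ to $1/2$, and

$$J(p)=q^{c-1}\big(\rho^{c-1}-(c-1)\rho+1\big).$$

The second factor has derivative $(c-1)(\rho^{c-2}-1)$. It therefore decreases strictly on $[0,1]$, from $1$ to $3-c\le0$. This gives the root $\eta_c$ and the signs.

At the root, $(c-1)\rho=1+\rho^{c-1}\in(1,1+\rho]$. Hence $1/(c-1)<\rho\le1/(c-2)$, that is, $1/c<\eta_c\le1/(c-1)$. The equation $J(\eta_c)=0$ also gives

$$c\,\eta_c-1=(1-\eta_c)\rho^{c-1}\le(c-2)^{1-c},$$

so $\eta_c-1/c=O(c^{-c})$.

There is no other root in $[1/c,2/c]$: for $c\ge4$ this interval lies in $(0,1/2]$, and for $c=3$ we have $J(p)=(1-2p)^2$. ∎

### C. Proof of Lemma 3

Fix $0<t<1$ and drop the subscript $t$. By (9) and Lemma 2, $a>b$, so $b<\mu<a$. Since $p\le1/2$,

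$$2\mu\le a+b<q^{c-1}+(c-1)pq^{c-2}+p^{c-1}\le1.$$

The last inequality holds because, for $c\ge3$, these are three distinct terms of the expansion of $(q+p)^{c-1}$.

For $0<s\le1$, put $x=\mu-s(\mu-b)$ and $y=\mu+s(a-\mu)$. Then $x<y$ and $x+y=(1-s)\,2\mu+s(a+b)<1$, so

$$y(1-y)-x(1-x)=(y-x)(1-x-y)>0.$$

As $\ell'(x)=1/\big(x(1-x)\ln2\big)$, this means $\ell'(y)<\ell'(x)$. Integrating over $s$ gives

$$\frac{\ell(a)-\ell(\mu)}{a-\mu}<\frac{\ell(\mu)-\ell(b)}{\mu-b}.$$

Now $(a-\mu)/(\mu-b)=q/p\le c-1$ because $p\ge1/c$, and $\ell(\mu)>\ell(b)$. Hence

$$\ell(a)-\ell(\mu)<(c-1)\big(\ell(\mu)-\ell(b)\big),$$

and $\varphi_p'(t)<0$ by (7). ∎
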